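\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\Id{\mathrm{Id}}
\def\Lip{\mathrm{Lip}}
\def\eps{\varepsilon}

\title{\LARGE\bf Bilinear Controllability of a Simple Reparable System by One Repair Rate for All Initial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-state reparable system with maximal repair time $L$ is described by a transport equation coupled to an integro-differential equation. Adu and Hu proposed a full-state feedback of unbounded gain that steers it to a prescribed decreasing distribution. We show that neither feedback nor knowledge of the initial state is needed. For each of their targets and every $t_f>L$, one open-loop repair rate, nonnegative and locally bounded on $[0,L)\times[0,t_f)$, brings all initial distributions exactly to the target at time $t_f$. No such rate exists for $t_f\le L$. The construction also covers non-monotone targets satisfying an integral inequality, and systems with several failure modes. Finally, a rate of the form $\alpha/(L-x)+O(1)$ can have this property only if $(2\alpha-1)\lfloor t_f/L\rfloor>3$.
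\end{abstract}

\section{Introduction}
A reparable device alternates between service and repair, and its availability is the probability of finding it in service. When repair times have a general distribution, the elapsed repair time becomes a state variable. This leads to the model of Chung \cite{Chung}, whose well-posedness and stability for time-independent rates were established in \cite{XYZ,HXYZ}.

Adu and Hu \cite{AH} took the repair rate as a bilinear control. Their main result \cite[Thm.\,2.1]{AH} states that a feedback law steers the two-state system exactly to any target whose failure density $p_1^*$ is decreasing and compatible with the boundary conditions. The law is
\begin{equation}\label{AHlaw}
\mu=-\frac{\partial_xp_1}{p_1}+k(t)\,\frac{\partial_x(p_1/p_1^*)}{p_1},
\end{equation}
where $p_1$ is the current failure density. The gain $k(t)$ tends to infinity at the final time, following an idea of Elamvazhuthi et al.\ \cite{EKKB}. The same authors treat a model with a degraded state in \cite{AH2}. For a related age-structured equation with an additive control, Olive \cite{Olive} describes the null controllable states after a sharp time.

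In these results the control that is applied, as a function of $(x,t)$, depends on the initial state. In maintenance this is a serious restriction. The state is a probability distribution, and neither $p_1$ nor $\partial_xp_1$ can be read off a single device.

The present work removes this dependence. We construct one repair schedule, fixed in advance, that sends every initial distribution to the target. Its evolution operator therefore has rank one. We also determine the time that this requires and enlarge the class of targets.

Exact convergence in finitely many steps is known for discrete-time Markov chains \cite{GI} and consensus algorithms \cite{HSJ}. It is impossible for a finite continuous-time chain with bounded rates, whose evolution matrix is invertible. Here it occurs because the difference of any two solutions vanishes after a finite time, and so is a small solution in the sense of the theory of delay equations \cite{HVL}. We know of no earlier result of this kind for reparable systems.

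The model is
\begin{align}
&\frac{dp_0(t)}{dt}=-\lambda p_0(t)+\int_0^L\mu(x,t)p_1(x,t)\,dx,\label{sys1}\\
&\frac{\partial p_1(x,t)}{\partial t}+\frac{\partial p_1(x,t)}{\partial x}=-\mu(x,t)p_1(x,t),\label{sys2}
\end{align}
with boundary and initial conditions
\begin{equation}\label{sys3}
p_1(0,t)=\lambda p_0(t),\qquad p_0(0)=p_{0_0},\qquad p_1(x,0)=p_{1_0}(x).
\end{equation}
We use the following notation and terms.
\begin{enumerate}
\item $p_0(t)$ is the availability, and $\lambda>0$ is the constant failure rate.
\item $p_1(x,t)$ is the density of being under repair with elapsed repair time $x\in(0,L)$, where $L<\infty$. We write $P=(p_0,p_1)^T$.
\item A \emph{distribution} is a nonnegative element of $X=\mathbb R\times L^1(0,L)$ with $p_0+\int_0^Lp_1\,dx=1$. The initial datum $P_0=(p_{0_0},p_{1_0})^T$ is a distribution.
\item A Borel repair rate $\mu\ge0$ on $[0,L)\times[0,t_f)$ is \emph{admissible} if it is bounded on compact subsets, $\int_0^L\mu(x,t)\,dx=\infty$ for every $t$, and its integral diverges along each characteristic $t-x=\tau$ with $-L<\tau<t_f-L$.
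\end{enumerate}
The divergence conditions express that no repair lasts longer than $L$. Local boundedness excludes rates such as $1/(t_1-t)$, which would reset the device by completing all repairs at some time $t_1<t_f$. Under an admissible rate, a repair in progress has a positive probability of continuing at any time before $t_f$ at which its age is below $L$.

\subsection{Well-posedness of the Model}
We call the characteristic $t-x=\tau$ the \emph{cohort} $\tau$. It carries the repairs begun at time $\tau$. With $\tau_+=\max\{\tau,0\}$, its survival function and repair density are
\[
S(t,\tau)=\exp\Big(-\int_{\tau_+}^t\mu(s-\tau,s)\,ds\Big),\qquad f(t,\tau)=-\partial_tS(t,\tau),
\]
and $S(t,\tau)=0$ for $t\ge\tau+L$. Prescribing $\mu$ is the same as prescribing $S$, since $\mu(t-\tau,t)=f(t,\tau)/S(t,\tau)$. We label the cohorts present at time $0$ by their deadline $\theta=\tau+L\in(0,L)$, and write
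\[
S_\theta(t)=S(t,\theta-L),\qquad f_\theta=-S_\theta'.
\]

Solutions are understood along characteristics:
\begin{equation}\label{char}
p_1(x,t)=\begin{cases}\lambda p_0(t-x)S(t,t-x),&x<t,\\ p_{1_0}(x-t)S(t,t-x),&x>t.\end{cases}
\end{equation}
Each $S(\cdot,\tau)$ is absolutely continuous. By Fubini's theorem, \eqref{sys1} with its initial condition is therefore equivalent to conservation of mass, that is,
\begin{equation}\label{volt}
p_0(t)+\lambda\int_0^tS(t,\tau)p_0(\tau)\,d\tau=1-\int_0^LS_\theta(t)p_{1_0}(L-\theta)\,d\theta .
\end{equation}
This Volterra equation has a bounded kernel, and hence a unique bounded solution on $[0,t_f]$, which is absolutely continuous. Variation of constants in \eqref{sys1} gives another Volterra equation for $p_0$, whose Neumann series has nonnegative terms. Thus $P(\cdot,t)$ is a distribution for all $t\le t_f$.

\subsection{Problem Statement}
Given a distribution $P^*=(p_0^*,p_1^*)^T$ and $t_f>0$, we ask whether there is an admissible rate such that
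\[
P(\cdot,t_f)=P^*\quad\text{for every initial distribution }P_0 .
\]
Such a rate is called \emph{universal} for $(P^*,t_f)$. Put
\[
\Lambda(x)=p_0^*+\int_0^xp_1^*(\xi)\,d\xi,\qquad \gamma(x)=\lambda\Lambda(x)-p_1^*(x).
\]
We assume that for some $c_*>0$,
\begin{equation}\label{H}
\gamma(x)\ge c_*x\quad\text{for a.e. }x\in(0,L).
\end{equation}

The targets of \cite{AH} are the distributions with $p_1^*\in W^{1,1}(0,L)$, $p_1^*(0)=\lambda p_0^*$, $p_1^*(L)=0$, and $p_1^*>0$, $(p_1^*)'<0$ on $(0,L)$. All of them satisfy \eqref{H}, because monotonicity gives
\[
\gamma(x)\ge\lambda\int_0^xp_1^*\,d\xi\ge\lambda(1-p_0^*)\,x/L .
\]

Condition \eqref{H} is close to necessary. Suppose that just one solution reaches $P^*$ at a time $t_f\ge L$. Repairs older than $x$ at time $t_f$ were in progress at time $t_f-x$, so $p_0(t_f-x)\le\Lambda(x)$. Then \eqref{char} gives $\gamma\ge0$. Conversely, if $\gamma\ge0$, then $(1-s)P^*+s(1,0)^T$ satisfies \eqref{H} for every $s\in(0,1]$.

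\section{Bilinear Control Design}
The main result is the following.

\begin{theorem}\label{main}
Let $P^*$ be a distribution satisfying \eqref{H}.
\begin{enumerate}
\item[(a)] For every $t_f>L$ there is a universal rate for $(P^*,t_f)$ with
\[
0\le\mu(x,t)\le \frac{C}{L-x}+\frac{C}{t_f-t}.
\]
\item[(b)] Suppose in addition that $|p_1^*(x)-\lambda p_0^*|\le C_0x$ a.e.\ and that $\operatorname{ess\,inf}_{(0,l)}p_1^*>0$ for every $l<L$. Then the rate in (a) can be chosen bounded on $[0,l]\times[0,t_f)$ for every $l<L$. If also $p_1^*(x)\ge c_0(L-x)^{k_0}$ a.e.\ for some $c_0,k_0>0$, it can be chosen with $\mu(x,t)\le C/(L-x)$.
\item[(c)] If $p_1^*>0$ a.e.\ and $t_f\le L$, there is no universal rate for $(P^*,t_f)$.
\end{enumerate}
\end{theorem}

For the targets of \cite{AH}, a universal rate thus exists exactly when $t_f>L$. Switching at time $t_f$ to the stationary rate $\mu^*=-(p_1^*)'/p_1^*$ then keeps every solution at $P^*$. For these targets, the first part of (b) applies when $p_1^*\in W^{1,\infty}(0,L)$, which is the regularity assumed in \cite[Prop.\,3.1]{AH}.

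The theorem in \cite{AH} is stated for all $t_f>0$. However, times $t_f<L$ cannot be achieved for all data by locally bounded rates, even if the rates change sign and depend on the datum. Indeed, for $P_0=(1,0)^T$, formula \eqref{char} gives $p_1(x,t_f)=0$ for $x>t_f$. The law \eqref{AHlaw} replaces the transport speed by a different one, and for this datum it does not define a locally bounded rate.

Our second result limits what can be done by a bounded correction of a stationary rate.

\begin{theorem}\label{obst}
Let $\alpha>0$, and let $\mu$ be an admissible rate such that $\mu(x,t)-\alpha/(L-x)$ is bounded. If $\mu$ is universal for $(P^*,t_f)$ for some distribution $P^*$, then
\[
(2\alpha-1)\lfloor t_f/L\rfloor>3 .
\]
\end{theorem}

For example, the target $p_1^*(x)=\lambda p_0^*(1-x/L)^\alpha$ has $\mu^*=\alpha/(L-x)$. No rate $\mu^*+u(x,t)$ with bounded $u$ is universal before time $4L$ if $\alpha=1$, or at any time if $\alpha\le1/2$. By Theorem \ref{main}(b), some rate $u(x,t)\mu^*$ with bounded $u\ge0$ is universal for each $\alpha>0$ and each $t_f>L$.

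\medskip
In the rest of this section we design the rate on the cohorts that start before a small time $\delta$, so as to erase the initial datum. Section \ref{sec3} uses the later cohorts to build the target. Fix $a>0$ and put
\begin{equation}\label{par}
\delta=4a,\quad T=L+\delta,\quad \kappa=a/L,\qquad\text{where }\lambda a<1\text{ and }\delta\le L/4 .
\end{equation}
Convolutions are taken on $[0,\infty)$, and $\|\cdot\|_{\Lip}$ is the supremum norm plus the Lipschitz constant.

\subsection{Repair Laws with a Prescribed Resolvent}
The solution of \eqref{volt} depends nonlinearly on $S$, but linearly on the resolvent kernel. We therefore choose the resolvent first and recover $S$ from it. In the time-independent case, this passage from the availability to the repair law is classical in the theory of regenerative phenomena \cite{Kingman}.

Let $\rho(x)=\lambda(1-x/a)_+$, and define $S^0$ on $[0,\infty)$ by $S^0=\rho/\lambda+\rho*S^0$. Then $S^0(0)=1$, and $f^0=-(S^0)'$ satisfies
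\[
f^0=(a^{-1}-\rho)\mathbf 1_{[0,a)}+\rho*f^0 .
\]
The first term is at least $a^{-1}-\lambda>0$ on $[0,a)$. The Neumann series show that $S^0>0$ on $[0,\infty)$ and that the continuous function $\rho*f^0$ is positive on $(0,\infty)$. Hence $f^0$ lies between two positive constants on $[0,\delta]$. Put $s_0=S^0(\delta)\in(0,1)$.

\begin{lemma}\label{lem1}
Let $\Phi$ be a Lipschitz function on $[0,\infty)^2$ that vanishes outside $[0,2a)^2$, and set
\begin{equation}\label{R}
R(t,\tau)=\rho(t-\tau)+\Phi(\delta-t,\tau),\qquad 0\le\tau\le t\le\delta .
\end{equation}
If $\|\Phi\|_{\Lip}$ is small enough, there is a continuous function $S$ on this triangle, Lipschitz in $t$, with
\[
S(\tau,\tau)=1,\qquad S\ge s_0/2,\qquad 0\le-\partial_tS\le C,
\]
and with the following property. For every $g\in C[0,\delta]$, the function $w(t)=g(t)-\int_0^tR(t,\tau)g(\tau)\,d\tau$ satisfies
\[
w(t)+\lambda\int_0^tS(t,\tau)w(\tau)\,d\tau=g(t),\qquad 0\le t\le\delta .
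\]
\end{lemma}

\noindent{\it Proof.}
Define $S$ by the Volterra equation
\[
\lambda S(t,\tau)=R(t,\tau)+\lambda\int_\tau^tR(t,s)S(s,\tau)\,ds .
\]
For the associated integral operators this says $\Id+\lambda S=(\Id-R)^{-1}$, which is the last assertion. The term $\Phi(\delta-t,\tau)$ vanishes unless $\tau<2a<t$. Hence $R(t,t)=\lambda$ and $S(\tau,\tau)=1$. Differentiation gives
\[
\partial_tS(t,\tau)=\lambda^{-1}\partial_tR(t,\tau)+\lambda S(t,\tau)+\int_\tau^t\partial_tR(t,s)S(s,\tau)\,ds .
\]
As $\|\Phi\|_{\Lip}\to0$, Gronwall's inequality shows that $S(t,\tau)\to S^0(t-\tau)$ uniformly. The last formula then gives $-\partial_tS(\cdot,\tau)\to f^0(\cdot-\tau)$ in $L^\infty$, uniformly in $\tau$. The stated bounds follow from those for $S^0$ and $f^0$.\hfill$\Box$

\subsection{A Moment Problem for the Resolvent}
For $0<\eps<1$ and $u\ge0$, let
\[
\sigma_0(u)=(1-u/\kappa)_+,\qquad \sigma_1(u)=(1-u)_+^7,\qquad \sigma=(1-\eps)\sigma_0+\eps\sigma_1 .
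\]
Since $\kappa\le1/16$, we have $\sigma_0\le\sigma_1$, and so $\eps\sigma_1\le\sigma\le\sigma_1$. The cohorts present at time $0$ receive the survival functions
\begin{equation}\label{init}
S_\theta(t)=\sigma(t/\theta).
\end{equation}
The part $\sigma_1$ lets a repair last until its deadline, as admissibility requires. The part $\sigma_0$ records the value of $\theta$ in a kink at the early time $\kappa\theta\le a$, where $\Phi$ acts. Put $\eta=s_0/(4L)$.

\begin{lemma}\label{lem2}
For all small $\eps$ there is a function $\Phi$ as in Lemma \ref{lem1}, with $\|\Phi\|_{\Lip}=O(\eps)$, such that the functions
\[
w_\theta(t)=S_\theta(t)-\int_0^tR(t,\tau)S_\theta(\tau)\,d\tau,\qquad 0\le t\le\delta,
\]
satisfy
\begin{equation}\label{mom}
\lambda\eta\int_0^\delta\sigma\Big(\frac{\delta-t}{r}\Big)w_\theta(t)\,dt=f_\theta(T-r)\qquad\text{for all }r,\theta\in(0,L).
\end{equation}
\end{lemma}

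\noindent{\it Proof.}
Insert \eqref{R} in \eqref{mom} and multiply by $r\theta/(\lambda\eta)$. The equation becomes
\begin{equation}\label{mom2}
r\theta\int_0^\infty\!\!\int_0^\infty\sigma(y/r)\,\Phi(y,\tau)\,\sigma(\tau/\theta)\,dy\,d\tau=Z(r,\theta),
\end{equation}
where
\begin{align}
Z&=(1-\eps)^2Z_{00}+\eps(1-\eps)(Z_{01}+Z_{10})+\eps^2Z_{11}+\frac{\eps r}{\lambda\eta}\,\sigma_1'\Big(\frac{T-r}{\theta}\Big),\label{Z}\\
Z_{ij}(r,\theta)&=r\theta\,\big[\sigma_i(\cdot/r)*\sigma_j(\cdot/\theta)-\rho*\sigma_i(\cdot/r)*\sigma_j(\cdot/\theta)\big](\delta).\nonumber
\end{align}
The part $\sigma_0$ does not contribute to $f_\theta(T-r)$, because $T-r\ge\delta>\kappa\theta$.

\smallskip
\emph{Step 1: $\|Z\|_{C^5([0,L]^2)}=O(\eps)$.}
The functions $\rho$, $\sigma_0(\cdot/r)$ and $\sigma_0(\cdot/\theta)$ are supported in $[0,a]$. Since $\delta=4a$, we get $Z_{00}=0$.

The last term of \eqref{Z} vanishes if $r\le\delta$ or $\theta\le\delta$. It is of class $C^5$ because $\sigma_1\in C^6$.

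For the remaining terms, consider
\[
W(t,\theta)=\sigma_1(t/\theta)-\int_0^a\rho(s)\,\sigma_1\big((t-s)/\theta\big)\,ds,\qquad 2a\le t\le4a .
\]
It vanishes for $\theta\le a$, and so belongs to $C^6([2a,4a]\times[0,L])$. We have
\[
Z_{i1}(r,\theta)=r^2\theta\int_{\{\sigma_i>0\}}\sigma_i(u)\,W(\delta-ru,\theta)\,du
\]
for all $r\le L$ if $i=0$, and for $r\le2a$ if $i=1$. Also $Z_{ij}(r,\theta)=Z_{ji}(\theta,r)$. Thus $Z_{01}$ and $Z_{10}$ are $C^6$ on the whole square, and $Z_{11}$ is $C^6$ where $r<2a$ or $\theta<2a$. Where $r,\theta>a$, the integrals defining $Z_{11}$ can be differentiated six times directly. These three regions cover the square. As $Z_{ij}$ and $\eta$ do not depend on $\eps$, the estimate follows.

Moreover, $|Z_{ij}|\le Cr\theta\min\{r,\theta\}$. Hence $Z=\partial_rZ=0$ at $r=0$, and $Z=\partial_\theta Z=0$ at $\theta=0$. With $z=\partial_r^2\partial_\theta^2Z$, Taylor's formula gives
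\begin{equation}\label{taylor}
Z(r,\theta)=\int_0^r\!\!\int_0^\theta(r-r')(\theta-\theta')z(r',\theta')\,d\theta'dr',\qquad\|z\|_{\Lip}=O(\eps).
\end{equation}

\smallskip
\emph{Step 2: an equation of the second kind.}
Regard $\sigma''$ as a measure on $(0,1]$, and let
\[
\nu(du)=u^2\sigma''(du)=(1-\eps)\kappa\,\mathrm{Dirac}_\kappa(du)+\eps u^2\sigma_1''(u)\,du .
\]
We have $\sigma(v)=\int(u-v)_+\,\sigma''(du)$ for $v\ge0$. For continuous $g$, the substitution $\tau=\theta'u$ therefore yields
\[
\theta\int_0^\infty g(\tau)\sigma(\tau/\theta)\,d\tau=\int_0^\theta(\theta-\theta')\int g(\theta'u)\,\nu(du)\,d\theta' .
\]
Apply this identity in both variables and compare with \eqref{taylor}. Equation \eqref{mom2} holds as soon as
\begin{equation}\label{mom3}
\iint\Phi(ru,\theta v)\,\nu(du)\,\nu(dv)=z(r,\theta)\qquad\text{on }[0,L]^2 .
\end{equation}

\smallskip
\emph{Step 3: solution.}
Let $\chi(y)=\min\{1,(2-y/a)_+\}$. We look for $\Phi$ of the form
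\[
\Phi(y,\tau)=\chi(y)\chi(\tau)\Psi(\min\{y,a\},\min\{\tau,a\}),\qquad\Psi\in\Lip([0,a]^2).
\]
This function has the required support, and $\|\Phi\|_{\Lip}\le C\|\Psi\|_{\Lip}$. As a function of $\Psi$, the left side of \eqref{mom3} defines a bounded operator
\[
\mathcal T_\eps:\Lip([0,a]^2)\to\Lip([0,L]^2).
\]
At $\eps=0$ it is $\mathcal T_0\Psi(r,\theta)=\kappa^2\Psi(\kappa r,\kappa\theta)$, which is an isomorphism because $\kappa L=a$. The measure $\nu-\kappa\,\mathrm{Dirac}_\kappa$ is carried by $[0,1]$ and has total variation $O(\eps)$. Hence $\|\mathcal T_\eps-\mathcal T_0\|=O(\eps)$. For small $\eps$, the function $\Psi=\mathcal T_\eps^{-1}z$ exists and has norm $O(\eps)$.\hfill$\Box$

\subsection{Independence of the Initial Datum}

\begin{prop}\label{forget}
Assume \eqref{par}. There is a rate on the region $\{t-x<\delta\}$, depending only on $\lambda$, $L$ and $\delta$, with the following properties.
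\begin{enumerate}
\item[(i)] $0\le\mu\le C/(L-x)$, and $\mu\ge1/(L-x)$ for $x>3L/4$.
\item[(ii)] $S(t,\tau)\le3(T-t)/L$ for $0\le\tau<\delta\le t\le T$.
\item[(iii)] For every admissible extension to $[0,L)\times[0,T)$, the state $P(\cdot,T)$ is the same for all initial distributions.
\end{enumerate}
\end{prop}

\noindent{\it Proof.}
Fix $\eps$ so small that both lemmas apply. For $\tau<0$ use \eqref{init}. For $0\le\tau<\delta$ and $t\le\delta$, use the function $S$ of Lemma \ref{lem1}. For $0\le\tau<\delta<t\le T$, set $S(t,\tau)=\int_t^Tf(s,\tau)\,ds$, where
\begin{align}
f(t,\tau)&=\eta\,\sigma\Big(\frac{\delta-\tau}{T-t}\Big)+\frac2L\,c(\tau)\,\mathbf 1_{(\delta,\delta+L/2)}(t),\label{tail}\\
c(\tau)&=S(\delta,\tau)-\eta\int_0^L\sigma\Big(\frac{\delta-\tau}{r}\Big)dr .\nonumber
\end{align}
The choice of $c$ makes $S(\cdot,\tau)$ continuous at $\delta$, and $s_0/4\le c\le1$. The density \eqref{tail} is positive for $t<\tau+L$ and zero afterwards. It is at most $\eta+2/L\le3/L$, which proves (ii).

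\smallskip
\emph{Proof of (i).} On a cohort $\tau<0$, with $u=t/\theta$,
\[
(L-x)\mu=(1-u)|\sigma'(u)|/\sigma(u).
\]
This is at least $1$, since $(1-u)|\sigma_i'|\ge\sigma_i$ for $i=0,1$. It equals $7$ for $u>\kappa$ and is bounded for $u\le\kappa$.

On a cohort $0\le\tau<\delta$, put $y=\delta-\tau$ and $r=T-t$, so that $L-x=r-y$. For $r>y$, monotonicity of $\sigma$ and the bounds $\eps\sigma_1\le\sigma\le\sigma_1$ give
\begin{equation}\label{two}
\frac\eps8(r-y)\,\sigma(y/r)\le\eps\int_y^r\Big(\frac{s-y}{r}\Big)^7ds\le\int_y^r\sigma(y/s)\,ds\le(r-y)\,\sigma(y/r).
\end{equation}
For $t\ge\delta+L/2$ we have $\mu=\sigma(y/r)/\int_y^r\sigma(y/s)\,ds$, and hence $1\le(L-x)\mu\le8/\eps$. This range contains all points of the cohort with $x>3L/4$. For $t<\delta+L/2$, the density $f$ is bounded and $S(t,\tau)\ge S(\delta+L/2,\tau)$. The last quantity has a positive lower bound, by \eqref{two} with $r=L/2$ and $y\le L/4$. So $\mu$ is bounded in this range.

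\smallskip
\emph{Proof of (iii).} The right side of \eqref{mom} is zero for $r<\delta$. Divide by $r$ and let $r\to0$. Since $w_\theta$ is continuous, we obtain $w_\theta(\delta)=0$. Lemma \ref{lem1} then gives
\[
\lambda\int_0^\delta S(\delta,\tau)w_\theta(\tau)\,d\tau=S_\theta(\delta).
\]
Integrating \eqref{mom} over $r\in(0,L)$ gives
\[
\lambda\eta\int_0^\delta\!\!\int_0^L\sigma\Big(\frac{\delta-\tau}r\Big)dr\;w_\theta(\tau)\,d\tau=S_\theta(\delta).
\]
By subtraction, $\int_0^\delta c\,w_\theta\,d\tau=0$. Thus \eqref{mom} and \eqref{tail} yield
\[
\lambda\int_0^\delta f(t,\tau)w_\theta(\tau)\,d\tau=f_\theta(t),\qquad\delta<t<T.
\]
Integrate this from $t$ to $T$, and extend $w_\theta$ by zero to $(\delta,T]$. Together with Lemma \ref{lem1}, we get
\begin{equation}\label{null}
w_\theta(t)+\lambda\int_0^tS(t,\tau)w_\theta(\tau)\,d\tau=S_\theta(t),\qquad0\le t\le T,
\end{equation}
whatever the values of $S(t,\tau)$ for $\tau\ge\delta$.

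Let $\bar P=(\bar p_0,\bar p_1)^T$ be the solution starting from $(1,0)^T$. The $w_\theta$ are uniformly bounded. By \eqref{null} and uniqueness for \eqref{volt}, the solution starting from any distribution satisfies
\[
p_0(t)=\bar p_0(t)-\int_0^Lw_\theta(t)\,p_{1_0}(L-\theta)\,d\theta .
\]
Hence $p_0=\bar p_0$ on $[\delta,T]$. Since $T-L=\delta$, formula \eqref{char} gives $P(\cdot,T)=\bar P(\cdot,T)$.\hfill$\Box$

\section{Bilinear Controllability}\label{sec3}
It remains to steer the single solution $\bar P$ to the target, using only the cohorts $\tau\ge\delta$.

\medskip
\noindent{\it Proof of Theorem \ref{main}(a).}
Choose $\delta\le t_f-L$ satisfying \eqref{par}, and $K>1$, such that
\begin{equation}\label{choice}
\frac{3\lambda^2\delta}{L}+\frac{\lambda^2}{K-1}\le\frac{c_*}{2}.
\end{equation}
On $[0,t_f-L-\delta)$ use the rate $1/(L-x)$. The state at the end of this interval is a distribution. After a shift of time we may therefore assume $t_f=T$.

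On $\{t-x<\delta\}$ use the rate of Proposition \ref{forget}. This fixes $\bar p_0$ on $[0,\delta]$. It also fixes the mass that $\bar P$ has left in these cohorts at time $T-r$,
\[
m(r)=\lambda\int_0^\delta S(T-r,\tau)\bar p_0(\tau)\,d\tau,\qquad0\le r\le L .
\]
By property (ii), $0\le m(r)\le3\lambda\delta r/L$.

Let $v$ be the bounded solution of the backward Volterra equation
\begin{equation}\label{v}
v(r)=\gamma(r)-\lambda m(r)-\lambda\int_r^Lv(\xi)(r/\xi)^K\,d\xi,\qquad0<r<L .
\end{equation}
We have $\gamma\le\lambda$ and $\int_r^L(r/\xi)^Kd\xi\le r/(K-1)$. By \eqref{H} and \eqref{choice}, the right side of \eqref{v} lies between $c_*r/2$ and $\gamma(r)$ whenever $0\le v\le\gamma$. The Picard iterates starting from zero converge to the solution, so $0<v\le\gamma$ a.e.

For the cohort $\tau=T-\xi$, define
\begin{equation}\label{last}
S(T-r,T-\xi)=\frac{p_1^*(\xi)+v(\xi)(r/\xi)^K}{p_1^*(\xi)+v(\xi)},\qquad0\le r\le\xi<L .
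\end{equation}
The corresponding rate is
\begin{equation}\label{lastmu}
\mu(\xi-r,T-r)=\frac{K\,v(\xi)\,r^{K-1}\xi^{-K}}{p_1^*(\xi)+v(\xi)\,r^K\xi^{-K}}\in\Big[0,\frac Kr\Big].
\end{equation}
On the null set of cohorts $\tau\ge\delta$ where this is undefined, or where an a.e.\ bound fails, put $\mu=0$. By \eqref{lastmu} and property (i), the complete rate is admissible and satisfies the bound in (a).

Put $q(T-\xi)=(p_1^*(\xi)+v(\xi))/\lambda$. Equations \eqref{v} and \eqref{last} give
\[
q(T-r)+\lambda\int_r^LS(T-r,T-\xi)\,q(T-\xi)\,d\xi+m(r)=\Lambda(r)+\int_r^Lp_1^*\,d\xi=1 .
\]
This is equation \eqref{volt} for $\bar p_0$ on $(\delta,T)$, so $\bar p_0=q$ a.e.\ there. Consequently
\[
\bar p_1(\xi,T)=\lambda q(T-\xi)S(T,T-\xi)=p_1^*(\xi)\quad\text{a.e.}
\]
Conservation of mass gives $\bar p_0(T)=p_0^*$. By property (iii), every solution equals $P^*$ at time $T$.\hfill$\Box$

\medskip
\noindent{\it Proof of Theorem \ref{main}(c).}
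If $t_f<L$, the solution starting from $(1,0)^T$ has $p_1(x,t_f)=0$ for $x>t_f$. If $t_f=L$, a universal rate would give
\[
\lambda p_0(L-x)S(L,L-x)=p_1^*(x)>0\quad\text{a.e.}
\]
for every datum. The continuous function $p_0$ would then be independent of the datum on $[0,L]$, which is false at $t=0$.\hfill$\Box$

\subsection{Boundedness of $\mu$ up to the Final Time}
\noindent{\it Proof of Theorem \ref{main}(b).}
Only the rate \eqref{lastmu} needs attention. For $A,p>0$ we have $Ar^{K-1}/(p+Ar^K)\le(A/p)^{1/K}$. Using also $r\le\xi$ and $v\le\gamma\le\lambda$, we obtain, with $x=\xi-r$,
\begin{equation}\label{three}
\mu(x,T-r)\le K\min\Big\{\frac1r,\ \frac{\gamma(\xi)}{\xi\,p_1^*(\xi)},\ \frac1\xi\Big(\frac{\lambda}{p_1^*(\xi)}\Big)^{1/K}\Big\}.
\end{equation}
The hypothesis $|p_1^*(\xi)-\lambda p_0^*|\le C_0\xi$ implies that $\gamma(\xi)/\xi$ is bounded.

Note that $L-x=(L-\xi)+r$. If $r\ge(L-x)/2$, the first bound in \eqref{three} gives $\mu\le2K/(L-x)$. Otherwise $L-\xi\ge(L-x)/2$. In that case $x\le l$ implies $\xi\le(L+l)/2$, and the second bound is at most a constant depending on $l$. This proves the first assertion.

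If $p_1^*(\xi)\ge c_0(L-\xi)^{k_0}$, take $K\ge k_0$. In the case $L-\xi\ge(L-x)/2$, use the second bound for $\xi\le L/2$ and the third for $\xi>L/2$. They give $\mu\le C/(L-\xi)\le2C/(L-x)$.\hfill$\Box$

\subsection{Bounded Corrections of a Stationary Rate}
We write $s_n(A)$ for the singular values of a compact operator. We use the standard inequalities \cite[Ch.\,II]{GK}
\[
s_{m+n-1}(A+B)\le s_m(A)+s_n(B),\qquad s_{m+n-1}(AB)\le s_m(A)\,s_n(B),
\]
and $s_n(UAV)\le\|U\|\,s_n(A)\,\|V\|$ for bounded $U$ and $V$.

\medskip
\noindent{\it Proof of Theorem \ref{obst}.}
Let $k=\lfloor t_f/L\rfloor$. If $k=0$, formula \eqref{char} shows that $p_1(\cdot,t_f)$ depends on the datum. So $k\ge1$.

Since $S(t_f,\tau)>0$ for $\tau>t_f-L$, the function $p_0$ is independent of the datum on $(t_f-L,t_f)$. The same then holds for the repair flux $j=p_0'+\lambda p_0$. Fix a compact interval $I\subset(-L,0)$ of positive length with $I+kL\subset(t_f-L,t_f)$. For $\tau\in I\cup(0,t_f)$ and $\tau_+<t<\min\{\tau+L,t_f\}$, the hypothesis gives
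\begin{equation}\label{ker}
S(t,\tau)\ge c(\tau+L-t)^\alpha,\qquad0\le f(t,\tau)\le C(\tau+L-t)^{\alpha-1}.
\end{equation}

\smallskip
\emph{Step 1: an operator identity.}
On $L^2(-L,t_f)$, let $F$ be the operator whose kernel is $f(t,\tau)$ for these $(t,\tau)$ and zero elsewhere. Let $G$ and $G_-$ have the kernel $\lambda e^{-\lambda(t-s)}$, restricted to $0<s<t$ and to $0<t<s$, respectively. Then $G+G_-$ has rank one. The operator $FG$ has a bounded Volterra kernel, so $\Id-FG$ is invertible.

Take $p_{0_0}=0$ and $p_{1_0}(x)=\phi(-x)$ with $\phi\in L^2(I)$, extending the solution map by linearity. Then $\lambda p_0=Gj$ and $j=F\phi+FGj$. Hence
\begin{equation}\label{expand}
j=\sum_{i=0}^{k-1}(FG)^iF\phi+(\Id-FG)^{-1}(FG)^kF\phi .
\end{equation}
Let $J$ denote restriction to $I+kL$. The map $\phi\mapsto Jj$ depends only on $\int\phi$, so its rank is at most one.

Modulo operators of finite rank, we may replace $G$ by $-G_-$ in the finite sum in \eqref{expand}. The kernel of $(FG_-)^iF$ is nonnegative and vanishes for $t>\tau+(i+1)L$. Since $|I|<L$, the terms with $i\le k-2$ vanish on $I+kL$. Therefore the operator
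\[
B=J(FG_-)^{k-1}F:\ L^2(I)\to L^2(I+kL)
\]
differs from $(-1)^kJ(\Id-FG)^{-1}(FG)^kF|_{L^2(I)}$ by an operator of finite rank.

\smallskip
\emph{Step 2: an upper bound for $s_n(B)$.}
The operator $G$ is an integration operator placed between two bounded multiplications, so $s_n(G)=O(1/n)$. Put $\beta=1/2$ if $\alpha>1/2$, and let $\beta\in(0,\alpha)$ be arbitrary otherwise. We claim that $s_n(F)=o(n^{-\beta})$.

If $\alpha>1/2$, this holds because $F$ is Hilbert--Schmidt by \eqref{ker}. Otherwise take $\beta'\in(\beta,\alpha)$ and split the kernel along $\tau+L-t=1/n$. The part with $\tau+L-t<1/n$ has norm $O(n^{-\beta'})$ by Young's inequality. The other part has Hilbert--Schmidt norm $O(n^{1/2-\beta'})$. Thus $s_n(F)=O(n^{-\beta'})$, which proves the claim. By Step 1,
\begin{equation}\label{upper}
s_n(B)=o(n^{-d}),\qquad d=k+(k+1)\beta .
\end{equation}

\smallskip
\emph{Step 3: a lower bound.}
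Divide $I$ into consecutive intervals $I_1,\dots,I_N$ of length $h=|I|/N$, and put
\[
b_{il}=h^{-1}\langle B\mathbf 1_{I_l},\mathbf 1_{I_i+kL}\rangle .
\]
The support of the kernel gives $b_{il}=0$ for $i>l$.

Write $b_{ii}$ as an iterated integral of nonnegative kernels, and let $h'=h/(4k)$. Restrict the starting point to the right half of $I_i$. Restrict each of the $k$ factors $F$ to forward steps of length in $(L-h',L)$, and each of the $k-1$ factors $G_-$ to backward steps of length less than $h'$. As $(2k-1)h'<h/2$, all intermediate points lie in $(0,t_f)$, and the endpoint lies in $I_i+kL$. Each factor $F$ contributes $S(\tau+L-h',\tau)\ge ch^\alpha$, and each factor $G_-$ contributes at least $ch$. Hence $b_{ii}\ge ch^{k\alpha+k-1}$, with $c>0$ independent of $i$ and $N$.

The triangular matrix $(b_{il})$ is a compression of $B$. Using \eqref{upper} and Stirling's formula, we get
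\[
cN^{-(k\alpha+k-1)}\le|\det(b_{il})|^{1/N}\le\Big(\prod_{n=1}^Ns_n(B)\Big)^{1/N}=o(N^{-d}).
\]
Therefore $k\alpha>1+(k+1)\beta$. If $\alpha\le1/2$, letting $\beta\to\alpha$ gives a contradiction. So $\beta=1/2$, and the inequality reads $k(2\alpha-1)>3$.\hfill$\Box$

\subsection{Several Failure Modes}
In Chung's model with $M$ failure modes, each density $p_i$ satisfies \eqref{sys2} on $(0,L)$ with its own rate $\mu_i$, and $p_i(0,t)=\lambda_ip_0(t)$ with $\lambda_i>0$. With $\lambda=\sum_i\lambda_i$, equation \eqref{sys1} becomes $p_0'=-\lambda p_0+\sum_i\int_0^L\mu_ip_i\,dx$. For a target distribution, put $\Lambda(x)=p_0^*+\sum_i\int_0^xp_i^*\,d\xi$ and $\gamma_i=\lambda_i\Lambda-p_i^*$.

\begin{corollary}
Suppose that $\gamma_i(x)\ge c_*x$ a.e.\ for some $c_*>0$ and all $i=1,\dots,M$. For every $t_f>L$ there are admissible rates $\mu_1,\dots,\mu_M$ that bring all initial distributions to the target at time $t_f$.
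\end{corollary}

\noindent{\it Proof.}
Choose $\delta$ and $K$ as before, and give every mode the rate of Proposition \ref{forget} on $\{t-x<\delta\}$. Then $p_0$ satisfies \eqref{volt} with $\lambda S=\sum_i\lambda_iS_i$ and with the sum of the initial densities. By \eqref{null}, the final state is independent of the datum. Replace \eqref{v} by
\[
v_i(r)=\gamma_i(r)-\lambda_im(r)-\lambda_i\sum_{l=1}^M\int_r^Lv_l(\xi)(r/\xi)^K\,d\xi .
\]
Since $\sum_l\gamma_l\le\lambda$, the same iteration gives $0<v_i\le\gamma_i$. Define $S_i$ by \eqref{last} with $p_i^*$ and $v_i$. The function $q(T-\xi)=(p_i^*(\xi)+v_i(\xi))/\lambda_i$ does not depend on $i$, and it satisfies the equation for $\bar p_0$ as before. Hence $\bar p_i(\cdot,T)=p_i^*$ for every $i$.\hfill$\Box$

\section{Conclusion}
For every target satisfying \eqref{H} and every $t_f>L$, one nonnegative, locally bounded repair rate steers all initial distributions exactly to the target. For targets with a positive failure density, the condition $t_f>L$ is also necessary. The schedule uses no measurements, but it does require the failure rate to be known. We have not determined the smallest constant in the bound $\mu\le C/(L-x)$, nor whether rates of the form $\alpha/(L-x)+O(1)$ can be universal at the times that Theorem \ref{obst} allows.

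\end{document}
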